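# UNIFORM LIMIT THEOREMS FOR SMOOTHED EXTREME VALUE ESTIMATORS OF POINT PROCESS BOUNDARIES UNDER UNKNOWN INTENSITY, WITH APPLICATION TO STAR-SHAPED SUPPORTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The frontier of a set in $\mathbb R^d$ is estimated from a Poisson, independent or Markov sample with unknown intensity. We construct a smoothed extreme value estimator whose studentized error is uniformly close to an explicit Gaussian process, outside an event of exponentially small probability. Limit laws and moderate deviations principles follow for the Hausdorff distance, within a logarithmic factor of the minimax rate, and for the volume of the symmetric difference, at the minimax rate itself. Star-shaped supports are treated as an application.

## 1. Introduction

Consider the recovery of a set
$$S=\{(x,y): x\in E,\ 0\le y\le f(x)\}$$
from random points lying in it. Building on Menneteau (2008), Girard and Menneteau (2011) treat Poisson and empirical processes whose intensity is known up to a constant factor. They smooth bias-corrected cell maxima, and prove a central limit theorem and a moderate deviations principle at finitely many points. For a planar star-shaped set with $C^2$ boundary their error is of order $n^{-5/9}$, up to logarithms, whereas the minimax order is $n^{-2/3}$. They leave open the analogous results for the Hausdorff distance and the symmetric difference.

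Limit laws for such global errors are known for cell maxima (Geffroy (1964), Geffroy *et al.* (2006)) and for unions of balls (Biau *et al.* (2009)). These estimators cannot exploit more than one derivative. Limit laws are also known under convexity (Bräker *et al.* (1998), Reitzner (2005)).

For $\beta$-Hölder frontiers, the minimax rates are $n^{-\beta/(\beta+d-1)}$ in volume and $(\log n/n)^{\beta/(\beta+d-1)}$ in uniform norm (Korostelev and Tsybakov (1993)). Polynomial envelopes attain them. The results we know for these envelopes are pointwise laws (Hall *et al.* (1998)) and rates of convergence (Jirak *et al.* (2014), Selk *et al.* (2020)). For $\beta\le1$, Girard *et al.* (2013, 2014) obtain pointwise normality and uniform rates with an unknown density. Also for $\beta\le1$, Reiß and Selk (2017) and Last and Molchanov (2022) obtain normality for integrals of $f$ with a known intensity.

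This paper replaces the finite-dimensional limit theorems by a Gaussian approximation of the whole error process, and deduces the two missing global results. The intensity is unknown, $\beta$ and $d$ are arbitrary, and the sample may be dependent. The estimator is defined in section 2 and the results are stated in section 3. Section 4 deals with star-shaped supports, and section 5 contains the proofs.

## 2. Boundary estimators

Put $p=d-1\ge1$ and $Q=[0,1]^p$. The set $E$ is a finite union of *patches* in a Euclidean space. Each patch is a bi-Lipschitz image of $Q$, and two patches meet only along the images of $\partial Q$. Cubes and spheres are examples. The measure $dx$, boxes, polynomials and derivatives refer to patch coordinates, while $|x-x'|$ is the ambient distance.

Fix $b\in(0,1/2]$, and let $\lambda:S\to\mathbb R^+$ be an unknown integrable function. The points $(X_i,Y_i)$ follow one of three schemes:

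**(P)** a Poisson process with mean measure $n\lambda(x,y)\,dx\,dy$;

**(E)** an $n$-sample with density $\lambda$;

**(M)** the states $\zeta_1,\dots,\zeta_n$ of a Markov chain with arbitrary start $\zeta_0$, invariant density $\lambda$ and unknown transition density $\varpi(\zeta,\zeta')\lambda(\zeta')$, where $b\le\varpi\le1/b$ and each $\varpi(\zeta,\cdot)$ is $1/b$-Lipschitz.

Fix $\beta>0$. Let $q$ be the largest integer smaller than $\beta$, and $\mathcal P$ the space of polynomials of degree at most $q$. For a box $I$, let $\bar f_I$ be the mean of $f$ on $I$, and set
$$M(I)=\max\Big(0,\ \inf\Big\{\frac1{|I|}\int_IP:\ P\in\mathcal P,\ P(X_i)\ge Y_i\text{ whenever }X_i\in I\Big\}\Big).$$
Cut each patch into $k=k_n$ equal cubes $I_r$, with centers $x_r$ and side $\ell=k^{-1/p}$. Halve $I_r$ along the first axis into $I_r'$ and $I_r''$, and put
$$M_r=M(I_r),\qquad D_r=M_r-\tfrac12\big(M(I_r')+M(I_r'')\big).$$
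Given weights $\kappa_r(x)$, the estimators of $f$ and $S$ are
$$\hat f_n(x)=\sum_r\kappa_r(x)(M_r+D_r),\qquad \hat S_n=\{(x,y):0\le y\le\hat f_n(x)\}.\tag{1}$$

**Remark 1.** For $q=0$, $M_r$ is the cell maximum, and (1) is the estimator of Menneteau (2008) with its bias correction replaced by $D_r$. For $q\ge1$, $M_r$ is the mean height of the usual polynomial envelope. Halving a cell doubles the bias of this height, so $D_r$ removes the bias without using $\lambda$. This is the principle of Quenouille's (1949) jackknife.

The normalization involves two constants. Say that $P$ is *below* a configuration $\chi$ of points $(x,z)$ if $P(x)\le z$ at each of its points with $x\in I$, and put
$$\Lambda_I(\chi)=\sup\Big\{\int_IP:\ P\in\mathcal P\text{ below }\chi\Big\}.$$
Let $\Pi$ be a unit Poisson process on $Q\times\mathbb R^+$. Let $\xi,\xi',\xi''$ be the values of $\Lambda_I(\Pi)$ on $Q$ and on its two halves, and set
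$$\eta=\xi'+\xi''-2\xi,\qquad\mu=\mathbb E\xi,\qquad\tau^2=\operatorname{Var}\eta .$$
The constants $\mu,\tau$ depend only on $(p,q)$. For $q=0$, $\mu=1$ and $\tau^2=2$.

Write $\kappa(x)=(\sum_r\kappa_r^2(x))^{1/2}$, $w_r=\kappa_r/\kappa$ and $\lambda_0(x)=\lambda(x,f(x))$. The standard error and its estimator are
$$s_n(x)=\frac{\tau k\,\kappa(x)}{n\lambda_0(x)},\qquad \hat s_n(x)=\frac\tau\mu\,\kappa(x)\sum_rw_r^2(x)|D_r|,$$
where $\hat s_n(x)$ is replaced by $1$ if it vanishes.

## 3. Main results

Let $\omega$ be concave and nondecreasing, with $\omega(0)=\omega(0+)=0$ and $\omega(u)\ge\sqrt u$. Let $h=h_n\le1$ be a bandwidth such that $m=kh^p\ge1$. The following assumptions are in force throughout.

**(H.1)** $f$ is continuous and $b\le f\le1/b$. On each patch, its derivatives of order $q$ are $(\beta-q)$-Hölder with constant $1/b$.

**(H.2)** For $x,x'\in E$ and $0\le v\le b$,
$$b\le\lambda(x,f(x)-v)\le1/b,\qquad|\lambda(x,f(x)-v)-\lambda_0(x')|\le\omega(|x-x'|+v).$$

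**(H.3)** $\sum_r\kappa_r=1$, $|\kappa_r|\le1/(bm)$, and $\kappa_r(x)=0$ if $|x-x_r|>h$. For cells $r,r'$ of the same patch,
$$|\kappa_r(x)-\kappa_{r'}(x')|\le(|x-x'|+|x_r-x_{r'}|)/(bmh).$$

**(H.4)** $|\sum_r\kappa_r(x)\bar f_{I_r}-f(x)|\le h^\beta/b$ for all $x\in E$.

Assumption (H.2) asks only that $\lambda$ be positive and continuous at the frontier. Assumptions (H.3) and (H.4) hold for local polynomial weights, see section 4.1. The number of cells used at a point is of order $m$.

Constants $C,c>0$ depend only on $E,\beta,b$ unless stated otherwise. The functions $f,\lambda,\varpi$ may vary with $n$, so the limits in this section are uniform over the model. We write $\|\cdot\|$ for the supremum norm on $E$.

With $g_r$ independent standard normal variables, set
$$T_n=\frac{\hat f_n-f}{\hat s_n},\qquad T_n^*=\frac{\hat f_n-f}{s_n},\qquad G_n(x)=\sum_rw_r(x)g_r .$$
The law of $G_n$ depends only on the weights. The order of $s_n$ is
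$$\sigma_n=\frac k{n\sqrt m}=\frac{\sqrt m}{nh^p}.$$
Finally, put $\omega_n=\omega(h+k/n)$ and
$$B_n(t)=\sqrt t\,\Big(\frac tm\Big)^{1/(6p)}+\frac{h^\beta}{\sigma_n}+\sqrt m\,\omega_n .$$

**Theorem 1.** *In situations (P), (E) and (M), let $t\ge1$ satisfy $B_n(t)\le c\sqrt m$. The sample and $G_n$ can be built on one probability space so that*
$$\mathbb P\big(|T_n(x)-G_n(x)|>CB_n(t)\big)\le Ce^{-t}\quad\text{for all }x\in E,$$
*and, if $t\ge\log n$,*
$$\mathbb P\big(\|T_n-G_n\|>CB_n(t)\big)\le Ce^{-t}.$$
*The same bounds hold for $T_n^*$. Outside the exceptional events, $|\hat s_n/s_n-1|\le1/2$.*

From now on, either $\varepsilon_n=1$ or $\varepsilon_n\to0$. Large deviations principles (LDP) have speed $\varepsilon_n$, meaning that they describe the limits of $\varepsilon_n\log\mathbb P$. Consider the condition
$$\varepsilon_n^{1/2}B_n(1/\varepsilon_n)\to0.\tag{2}$$
The conclusions of Theorems 1 and 2 of Girard and Menneteau (2011) hold for (1), together with a sharper tail estimate.

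**Corollary 1.** *Assume (2), and suppose that the covariance matrix of $G_n$ at finitely many given points tends to a regular matrix $\Sigma$. The vector of values of $\varepsilon_n^{1/2}T_n$ at these points tends to $N(0,\Sigma)$ if $\varepsilon_n=1$. It satisfies the LDP with rate function $u^\top\Sigma^{-1}u/2$ if $\varepsilon_n\to0$.*

*If $t_n\to\infty$ and $t_n^{1/2}B_n(t_n)\to0$, then $\mathbb P(T_n(x)>z)/\mathbb P(g_1>z)\to1$ uniformly in $0\le z\le t_n^{1/2}$.*

The next result concerns the maximal error.

**Theorem 2.** *Let $v_n$ be continuous functions converging uniformly to a positive function with maximum $1$.*

*i) If $(\log n)^{1/2}B_n(\log n)\to0$, then*
$$\sup_z\big|\mathbb P(\|v_nT_n\|\le z)-\mathbb P(\|v_nG_n\|\le z)\big|\to0.$$

*ii) If (2) holds, $\varepsilon_n\log n=O(1)$ and $\varepsilon_n\log h^{-p}\to H$, then $\varepsilon_n^{1/2}\|v_nT_n\|$ satisfies the LDP with rate function $u^2/2-H$ for $u\ge\sqrt{2H}$, and $+\infty$ otherwise.*

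*Both statements also hold for $T_n^*$.*

Let $z_\alpha$ be the $(1-\alpha)$-quantile of $\|G_n\|$. By i), the band $\hat f_n\pm z_\alpha\hat s_n$ contains the whole frontier with probability tending to exactly $1-\alpha$.

Now let $\psi$ be continuous on $E\times\mathbb R^+$ and positive for $y>0$, and put
$$L_n=\int_{\hat S_n\triangle S}\psi(x,y)\,dx\,dy.$$
Let $A_n$ and $V_n^2$ be the mean and variance of $L_n$ in situation (P).

**Theorem 3.** *There is $c_0>0$, depending on $E,\beta,b,\psi$, with the following property. Suppose that $B_n(1)\le c_0$, that $\varepsilon_nh^{-p}\to\infty$, and that $k\le n^{1-a}$ for some $a>0$. Then $A_n\asymp\sigma_n$ and $V_n\asymp\sigma_nh^{p/2}$. In situations (P), (E) and (M),*
$$\varepsilon_n^{1/2}(L_n-A_n)/V_n$$
*tends to $N(0,1)$ if $\varepsilon_n=1$, and satisfies the LDP with rate function $u^2/2$ if $\varepsilon_n\to0$.*

*If $B_n(1)\to0$, then $A_n$ and $V_n^2$ are equivalent to the mean and variance of $\int_E\psi(x,f(x))s_n(x)|G_n(x)|\,dx$.*

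For $h=n^{-1/(\beta+p)}$ one has $\sigma_n=\sqrt m\,n^{-\beta/(\beta+p)}$ and $h^\beta/\sigma_n=m^{-1/2}$. Theorem 3 then applies with $m$ large but bounded, which gives exactly the minimax rate.

The last result identifies the deviation sizes $\delta_n$ for which Gaussian moderate deviations are possible.

**Theorem 4.** *Let $\varepsilon_n\to0$ and $\delta_n\to0$, and consider the condition*
$$\varepsilon_n\,n\,\delta_n^{1+p/\beta}\to\infty.\tag{3}$$

*i) Under (3), $k$ and $h$ can be chosen so that (2) holds and $\sigma_n\sim\varepsilon_n^{1/2}\delta_n$.*

*ii) Let $E=Q$ and $x\in Q$, in situation (P) or (E). Let $\check f_n$ and $\check s_n>0$ be any statistics, and let $R>0$. Suppose that, along every sequence of models satisfying (H.1) and (H.2),*

- *$\varepsilon_n^{1/2}(\check f_n-f(x))/\check s_n$ satisfies the LDP with rate function $u^2/2$;*
- *$\varepsilon_n\log\mathbb P(\check s_n>R\varepsilon_n^{1/2}\delta_n)\to-\infty$.*

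*Then (3) holds.*

For $\varepsilon_n=1/\log n$, condition (3) says that $\delta_n$ is of larger order than the minimax uniform rate.

**Remark 2.** Girard and Menneteau allow arbitrary measurable cells and non-local weights, which are not covered here. The choice of $k,h$ uses $\beta$, and the centering $A_n$ depends on $f$ and $\lambda$. The exponent $1/(6p)$ is not claimed to be optimal.

## 4. Star-shaped supports

Let $E$ be the unit sphere of $\mathbb R^d$, and let
$$S^{\rm pol}=\{yx:\ x\in E,\ 0\le y\le f(x)\},$$
where $f$ is a fixed positive $\beta$-Hölder function on the sphere. The points follow (P), (E) or (M) on $S^{\rm pol}$ with a fixed unknown density $\rho$, which is positive and Hölder continuous near the boundary.

As patches, take the radial projections of the faces of $[-1/2,1/2]^d$. Surface measure is then $J(x)\,dx$, where $J$ is positive and Lipschitz on the whole sphere. In the coordinates $(x,y)$,
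$$\lambda(x,y)=\rho(yx)\,y^{d-1}J(x).$$
Hence (H.1) and (H.2) hold, with $\omega(u)=O(u^a)$ near $0$ for some $a>0$.

### 4.1 A local polynomial estimator

Let $K$ be an even $C^2$ probability density supported in $[-1,1]$, with $K(0)>0$. Let $\phi$ be the vector of monomials in $\mathcal P$, and ${\rm pr}_x$ the orthogonal projection on the tangent space at $x$, written in an orthonormal basis. Put
$$\phi_r=k\int_{I_r}\phi\big({\rm pr}_x(u-x)/h\big)\,du,\qquad K_r=K(|x_r-x|/h),$$
$$\kappa_r(x)=K_r\,\phi(0)^\top\Big(\sum_jK_j\phi_j\phi_j^\top\Big)^{-1}\phi_r.\tag{4}$$
These weights do not depend on the basis. For $E=Q$, the same formula is used without the projection. In both cases (H.3) and (H.4) hold for large $m$ and small $h$, by Lemma 4.

Let $\hat S_n^{\rm pol}$ be the star-shaped set with radial function $\max(\hat f_n,0)$. For $\beta>1$, define
$$\vartheta=\frac{f}{(f^2+|\nabla f|^2)^{1/2}},\qquad\varsigma_n=\|\vartheta s_n\|,\qquad v_n=\frac{\vartheta s_n}{\varsigma_n}.$$
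Thus $\vartheta(x)$ is the cosine of the angle between $x$ and the outer normal at $f(x)x$. The Hausdorff distance is denoted by $d_H$.

**Theorem 5.** *i) Theorem 3 applies to the volume of $\hat S_n^{\rm pol}\triangle S^{\rm pol}$.*

*ii) Let $\beta>1$, $h=n^{-1/(\beta+p)+o(1)}$ and $m=n^{o(1)}$. Under its own hypotheses, each part of Theorem 2 holds with $d_H(\hat S_n^{\rm pol},S^{\rm pol})/\varsigma_n$ in place of $\|v_nT_n\|$.*

For instance, Theorem 2 i) applies with $h=n^{-1/(\beta+p)}$ and $m\asymp(\log n)^{6p+2}$.

### 4.2 Illustration in the planar case

Let $d=2$ and $f\in C^2$, and take $\beta=2$. Use the two half-circles as patches, so that the cells are $2k$ equal arcs, and use angles as coordinates in (4). Then $M(I)$ is the height, at the middle of $I$, of the convex hull of the points (angle, radius) over $I$.

Let $\rho_0$ be the boundary value of $\rho$, as a function of the angle. Let $W$ be the centered stationary Gaussian process with covariance $K*K/\|K\|_2^2$.

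**Corollary 2.** *Take $h=n^{-1/3}$ and $m\asymp(\log n)^8$, and put $\gamma_n^2=2\log\big(2\|K'\|_2/(h\|K\|_2)\big)$. Then*
$$\mathbb P\big(\gamma_n(\|T_n\|-\gamma_n)\le z\big)\to\exp(-e^{-z}).$$
*The area of the symmetric difference satisfies Theorem 3 with*
$$A_n\sim\frac{\sqrt2}{\pi}\tau\|K\|_2\,\sigma_n\int_0^{2\pi}\rho_0^{-1},$$
$$V_n^2\sim\frac{\tau^2\|K\|_2^2\,\sigma_n^2h}{\pi}\int_0^{2\pi}\rho_0^{-2}\int_{\mathbb R}\operatorname{Cov}(|W(0)|,|W(u)|)\,du .$$

The resulting band is simultaneous in all directions and has width of order $n^{-2/3}(\log n)^{9/2}$. It is asymptotically narrower than the pointwise intervals of Girard and Menneteau.

## 5. Proofs

### 5.1 Proofs of section 3

Write $\|Z\|_*=\inf\{a>0:\mathbb E\exp(|Z|/a)\le2\}$. Two forms of Bernstein's inequality are used, each valid with probability at least $1-2e^{-u}$.

For independent centered $Z_r$ with $\|Z_r\|_*\le C$,
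$$\Big|\sum_ra_rZ_r\Big|\le C\big(\|a\|_2\sqrt u+\|a\|_\infty u\big).\tag{5}$$
For at most $CN$ independent $Z_r\ge0$ with $\|Z_r\|_*\le C$ and $\mathbb EZ_r\le Ca$,
$$N^{-1/2}\sum_rZ_r\le C\big(\sqrt N\,a+a^{1/4}\sqrt u+u/\sqrt N\big).\tag{6}$$
To obtain (6), apply Chernoff's bound with
$$\log\mathbb Ee^{yZ}\le y\mathbb EZ+y^2\mathbb E(Z^2e^{yZ})\le C(ya+y^2\sqrt a),\qquad0\le y\le c.$$
The last step is the Cauchy–Schwarz inequality.

A sequence $Z_n$ is called *negligible* if $\varepsilon_n\log\mathbb P(\varepsilon_n^{1/2}|Z_n|>a)\to-\infty$ for all $a>0$. Adding such a sequence affects neither the weak limits nor the LDPs considered here (Dembo and Zeitouni (1998), Theorem 4.2.13).

**1.** We begin with a homogeneous process.

**Lemma 1.** *Let $\Pi$ be a unit Poisson process on $I\times\mathbb R^+$, where $I$ is a box. Then $\Lambda_I(\Pi)$ has the law of $\xi$. There are a constant $C_1\ge2$ and a function $U\ge1$ of $\Pi$, with $\|U\|_*\le C$, such that the following holds for $z_0=C_1U/|I|$.*

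*If $P\in\mathcal P$ satisfies $\int_IP\ge0$ and is below the points of $\Pi$ of height at most $z_0$, then $\int_IP\le U$ and $P\le z_0$ on $I$. In particular, $P$ is below all of $\Pi$.*

*Moreover, $\mu$ and $\tau$ are finite and positive, $\mathbb E\eta=0$, and $\eta+\xi\ge0$.*

**Proof.** Map $I$ affinely onto $Q$ and multiply heights by $|I|$. This preserves volume, $\mathcal P$ and $\Lambda$, so we may assume $I=Q$.

Let $C_1=\max\{\sup_Q|P|:P\in\mathcal P,\ \int|P|\le2\}$. On the set $\mathcal G=\{P\in\mathcal P:\int P\ge0,\ \int P_+=1\}$ we have $\int|P|\le2$, so $\mathcal G$ is compact. Cover it by finitely many open uniform balls of radius $1/2$, with centers $P_j\in\mathcal G$.

Let $U$ be the least integer $u\ge1$ such that every region $\{0\le z\le u(P_j(x)-1/2)\}$ contains a point of $\Pi$. These regions have volume at least $u/2$ and height at most $C_1u$. Hence $\mathbb P(U>u)\le Ce^{-u/2}$.

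Let $P$ be as in the statement, and suppose $\int P_+\ge U$. Then $P^*=P/\int P_+$ lies in the ball around some $P_j$. The corresponding point of $\Pi$ satisfies $0\le z<UP^*(x)\le P(x)$, a contradiction. So $\int P_+<U$, which gives $\int|P|\le2U$ and $P\le C_1U$.

It follows that $\xi\le U$, and constant polynomials show that $\xi>0$. The variables $\xi,\xi',\xi''$ have the same law, so $\mathbb E\eta=0$. Restricting polynomials to the two halves gives $\xi\le\xi'+\xi''$.

Finally, shifting $\Pi$ upwards by $1$ changes $\eta$ into $\eta-1$. The shifted process has the law of $\Pi$ conditioned on an event of probability $e^{-1}$. Thus $\eta$ is not almost surely constant. ∎

**2.** Next, each cell is compared with a homogeneous one, using the vertical transformation of Girard and Menneteau. It enters only the proof, which is why $\lambda$ may be unknown. Put $\lambda_r=\lambda_0(x_r)$ and $e_n=n\ell^{\beta+p}+\omega_n$. Since $\sqrt m\,n\ell^{\beta+p}=\ell^\beta/\sigma_n$ and $\ell\le h$,
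$$\sqrt m\,e_n\le B_n(t).\tag{7}$$

**Lemma 2.** *In situation (P), there are a unit Poisson process $\Pi$ on $E\times\mathbb R^+$ and variables $Z_r$, each a function of $\Pi$ over $I_r$, such that $\|Z_r\|_*\le C(1+e_n)$, $\mathbb EZ_r\le Ce_n$, and*
$$\big|n\lambda_r|I|\,(\bar f_I-M(I))-\Lambda_I(\Pi)\big|\le Z_r\quad\text{for }I\in\{I_r,I_r',I_r''\}.$$

**Proof.** Let $z_i=n\int_{Y_i}^{f(X_i)}\lambda(X_i,y)\,dy$. By the mapping theorem and (H.2), the points $(X_i,z_i)$ with $z_i<nb^2$ form a unit Poisson process on $E\times[0,nb^2)$. Complete it with independent points to obtain $\Pi$.

Fix $I$, and take $U,z_0$ from Lemma 1. Let $\chi$ consist of the points $(X_i,\tilde z_i)$, where $\tilde z_i=n\lambda_r(f(X_i)-Y_i)$. On $I$, the function $f$ is within $C\ell^\beta$ of its Taylor polynomial. Subtracting this polynomial in the definition of $M(I)$ gives
$$\big|n\lambda_r|I|(\bar f_I-M(I))-\Lambda^*\big|\le Cn\ell^{\beta+p},\qquad\Lambda^*=\min\big(\Lambda_I(\chi),\,n\lambda_r|I|\bar f_I\big).$$
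It therefore suffices to prove
$$|\Lambda^*-\Lambda_I(\Pi)|\le C\min(U,\omega_nU^2).\tag{8}$$
Put $a=b^{-1}\omega\big(\operatorname{diam}I_r+z_0/(nb)\big)$. By concavity, $a\le CU\omega_n$.

*Case $a\le1/2$.* Then $z_0<nb^2$, because $\omega(u)\ge\sqrt u$. Down to the depth $z_0/(nb)$ below the frontier, $\lambda/\lambda_r$ lies in $[1-a,1+a]$. Hence, for the points over $I$,
$$(1+a)\tilde z_i\ge\min(z_i,z_0),\qquad\text{and}\qquad(1-a)\tilde z_i\le z_i\ \text{ if }z_i\le z_0.$$
Let $\int_IP\ge0$. If $P$ is below $\Pi$, then $P\le z_0$, so $P/(1+a)$ is below $\chi$. If $P$ is below $\chi$, Lemma 1 shows that $(1-a)P$ is below $\Pi$. Thus
$$|\Lambda_I(\chi)-\Lambda_I(\Pi)|\le2aU.$$
Moreover $\Lambda_I(\chi)\le2U\le|I|z_0<n|I|b^2$, so $\Lambda^*=\Lambda_I(\chi)$. This gives (8).

*Case $a>1/2$.* Now $U\le C\omega_nU^2$, so we only need $\Lambda^*\le CU$. If $z_0<nb^2$, then $b^2\tilde z_i\le z_i$ whenever $z_i\le z_0$, and Lemma 1 gives $\Lambda_I(\chi)\le U/b^2$. Otherwise, $\Lambda^*\le n|I|/b^2\le C_1U/b^4$. ∎

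**3.** Situations (E) and (M) are now reduced to (P).

**Lemma 3.** *Let $e_n\le1$ and $n^{-1/2}\le\theta\le1/2$. In situations (E) and (M), the sample can be coupled with a process of type (P), whose cell statistics are denoted by $M^P$, as follows. Outside an event of probability at most $Cn^Ce^{-cn\theta^2}$,*
$$|M(I)-M^P(I)|\le(k/n)Z_r'\quad\text{for all }r\text{ and }I\in\{I_r,I'_r,I''_r\}.$$
*The $Z_r'\ge0$ are independent, with $\|Z_r'\|_*\le C$ and $\mathbb EZ_r'\le C\theta\log(1/\theta)$.*

**Proof.** Situation (E) is (M) with $\varpi=1$. Let $\Xi$ be a Poisson process on $S\times\mathbb R^+$ with mean measure $\lambda(\zeta)\,d\zeta\,du$.

We use the soft local times of Popov and Teixeira (2015, section 4). Their construction realizes the chain together with independent standard exponential variables $\mathcal E_i$, independent of the chain. In it, $\zeta_1,\dots,\zeta_n$ are the first coordinates of the points $(\zeta,u)\in\Xi$ with
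$$u\le F(\zeta):=\sum_{i=1}^n\mathcal E_i\,\varpi(\zeta_{i-1},\zeta).$$

Fix $\zeta$ in the support of $\lambda$. By invariance, $\varpi(\cdot,\zeta)$ has stationary mean $1$. Since $\varpi\ge b$, Hoeffding's inequality for Doeblin chains (Glynn and Ormoneit (2002)) gives
$$\mathbb P\Big(\Big|\sum_i\varpi(\zeta_{i-1},\zeta)-n\Big|>n\theta/4\Big)\le Ce^{-cn\theta^2}.$$
By (5), applied conditionally on the chain, a bound of the same form holds for $\mathbb P(|F(\zeta)-n|>n\theta/2)$. Outside an event of probability $e^{-cn}$, $F$ is $2n/b$-Lipschitz. A net of mesh $b\theta/4$ then yields $|F-n|\le n\theta$ on the whole support, with the stated probability.

Cut $\Xi$ at the levels $(1-\theta)n$, $n$ and $(1+\theta)n$, to obtain Poisson processes $N^-\subset N^P\subset N^+$. On the above event the sample lies between $N^-$ and $N^+$. Since $M$ increases when points are added, we may take
$$Z'_r=(n/k)\sum_{I\in\{I_r,I_r',I_r''\}}(M^+(I)-M^-(I)).$$
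These variables depend on disjoint parts of $\Xi$. Lemma 2, applied to $N^\pm$, gives $\|Z_r'\|_*\le C$.

If $M^+(I)=0$, then $M^-(I)=0$. Otherwise, by linear programming duality, some set of at most $\dim\mathcal P$ points of $N^+$ already gives the value $M^+(I)$. Given $N^+$, each of these points is missing from $N^-$ with probability at most $2\theta$. Hence $\mathbb P(Z_r'>u)\le C\min(\theta,e^{-cu})$, and integration gives the bound on the mean. ∎

**4.** The results of section 3 can now be proved.

**Proof of Theorem 1.** For small $c$, the hypothesis and (7) give $t\le m\le k\le n$ and $e_n\le c$.

a) *Reduction to independent variables.* In situations (E) and (M), apply Lemma 3 with $\theta=C\sqrt{(t+\log n)/n}$. Its exceptional event then has probability at most $Ce^{-t}$. Since $1/n\le t/n\le hk/n\le\omega_n^4$, we have $\theta\le C\omega_n^{3/2}\le1/2$ and $\theta\log(1/\theta)\le C\omega_n$. In situation (P), set $Z_r'=0$.

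Apply Lemma 2 to the Poisson process, and let $(\xi_r,\xi_r',\xi_r'',\eta_r)$ be the independent copies of $(\xi,\xi',\xi'',\eta)$ given by $\Pi$. The variables
$$\tilde Z_r=Z_r+Z_r'+\omega_n(\xi_r+\xi_r'+\xi_r'')$$
are independent, with $\|\tilde Z_r\|_*\le C$ and $\mathbb E\tilde Z_r\le Ce_n$.

By (H.3), $\kappa\asymp m^{-1/2}$, $|w_r|\le Cm^{-1/2}$, and at most $Cm$ weights are nonzero at $x$. For these cells, $|\lambda_0(x)/\lambda_r-1|\le C\omega_n$. Lemmas 2 and 3 and (H.4) therefore give
$$\Big|T_n^*-\sum_rw_r\eta_r/\tau\Big|\le C\sum_r|w_r|\tilde Z_r+Ch^\beta/\sigma_n,\tag{9}$$
$$\Big|\frac{\hat s_n}{s_n}-1\Big|\le C\Big|\sum_rw_r^2(\eta_r+\xi_r-\mu)\Big|+\frac C{\sqrt m}\sum_r|w_r|\tilde Z_r.\tag{10}$$
In (10), $\hat s_n$ is taken before its replacement by $1$. That replacement does not occur when the right side is less than $1$.

Comparing $e_n$ with $(t/m)^{2/3}$ shows that $e_n^{1/4}\sqrt t\le\sqrt m\,e_n+\sqrt t(t/m)^{1/6}$. So (6) and (7) give, for every $R\ge1$,
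$$\mathbb P\Big(\sum_r|w_r|\tilde Z_r>CRB_n(t)\Big)\le2e^{-Rt}.\tag{11}$$

b) *Gaussian coupling.* Let $j=\lfloor(m/t)^{1/(2p)}\rfloor$. Split the cells of each patch into runs along the first axis, each containing between $j$ and $2j$ cells.

By Komlós, Major and Tusnády (1976), $N$ independent copies of a standardized variable with an exponential moment can be coupled with $N$ independent standard normal variables. In this coupling, the two sums differ by more than $C\log N+u$ with probability at most $Ce^{-cu}$. Apply this independently on each run $\Gamma$. The variables
$$\Sigma_\Gamma=\sum_{r\in\Gamma}(\eta_r/\tau-g_r)$$
are then independent and centered, with $\|\Sigma_\Gamma\|_*\le C\log(2j)$.

Let $w_\Gamma$ be the weight of the first cell of $\Gamma$, and put $a_r=w_r-w_\Gamma$ for $r\in\Gamma$. Then
$$\sum_rw_r\eta_r/\tau-G_n=\sum_\Gamma w_\Gamma\Sigma_\Gamma+\sum_ra_r\eta_r/\tau-\sum_ra_rg_r.$$
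Runs have diameter at most $Cjm^{-1/p}h\le Ch$, so at most $Cm/j$ of them contribute. By (H.3),
$$\sum_\Gamma w_\Gamma^2\le C/j,\qquad\|a\|_2+\sqrt m\,\|a\|_\infty\le Cjm^{-1/p}\le C(t/m)^{1/(2p)}.$$
Also $t/m\le1/j$ and $j^{-1/2}\log(2j)\le C(t/m)^{1/(6p)}$. Applying (5) to each of the three sums gives
$$\mathbb P\Big(\Big|\sum_rw_r\eta_r/\tau-G_n\Big|>CRB_n(t)\Big)\le6e^{-Rt}.\tag{12}$$
Together with (9) and (11), this proves the pointwise bound for $T_n^*$. In situation (P), taking $t=1$ and letting $R$ vary, it also gives
$$\|T_n^*(x)-G_n(x)\|_*\le CB_n(1).\tag{13}$$

c) *Studentization.* Outside an event of probability $Ce^{-Rt}$, we have $|G_n(x)|\le CR\sqrt t$. By (5), (10) and (11), we also have
$$|\hat s_n/s_n-1|\le CR\big(\sqrt t+B_n(t)\big)/\sqrt m.$$
For fixed $R$ and small $c$, this is at most $1/2$. Then
$$|T_n-G_n|\le2|T_n^*-G_n|+2|G_n|\,|\hat s_n/s_n-1|\le CB_n(t).$$

d) *Uniformity.* Let $t\ge\log n$. The random sums bounded in a)–c) have at most $Cn$ terms, and their coefficients are $Cn^C$-Lipschitz in $x$. Outside an event of probability $Ce^{-t}$, all the random variables in them are at most $Cn^2$ in absolute value. Each sum is thus within $1/n\le B_n(t)$ of its value at a point of a fixed net with $Cn^C$ points. A union bound, with $R$ a large constant, completes the proof. ∎

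**Proof of Corollary 1.** We have $B_n(Rt)\le RB_n(t)$ for $R\ge1$, and (2) implies $\varepsilon_nm\to\infty$. Theorem 1 therefore applies with $t=R_n/\varepsilon_n$, where $R_n\to\infty$ so slowly that $\varepsilon_n^{1/2}B_n(t)\to0$. Thus $T_n(x)-G_n(x)$ is negligible, and the first two claims follow from their Gaussian versions.

For the last claim, take $t=t_n$. On $[0,t_n^{1/2}]$, a shift by $o(t_n^{-1/2})$ changes the normal tail by a factor $1+o(1)$. Moreover $e^{-t_n}=o(\mathbb P(g_1>t_n^{1/2}))$. ∎

**Proof of Theorem 2.** Here constants may depend on $\lim v_n$. By (H.3), $G_n$ has unit variance, its restrictions to sets more than $2h$ apart are independent, and
$$\mathbb E(G_n(x)-G_n(x'))^2\le C|x-x'|^2/h^2.\tag{14}$$

i) By Theorem 1, $\|T_n-G_n\|=o_P((\log n)^{-1/2})$. Cover $E$ by $n^C$ small compact pieces, and choose a maximizer of $v_n$ in each. With probability tending to one, $\|v_nG_n\|$ is within $1/n$ of the maximum of $v_n|G_n|$ over these points.

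We use Nazarov's inequality (Chernozhukov *et al.* (2017), Lemma A.1). It states that the maximum of $N\ge2$ centered jointly Gaussian variables, with variances at least $c$, falls in a given interval of length $a$ with probability at most $Ca\sqrt{\log N}$. An error $o_P((\log n)^{-1/2})$ therefore changes the distribution function by $o(1)$, uniformly.

ii) With $t$ as in the proof of Corollary 1, $\|T_n-G_n\|$ is negligible. It remains to study $G_n$.

Cover $E$ by $Ch^{-p}$ sets of diameter at most $h$. On each of them, $\mathbb E\sup|G_n|\le C$ by (14) and Dudley's bound. Gaussian concentration then gives
$$\mathbb P(\|G_n\|>C+z)\le Ch^{-p}e^{-z^2/2}.$$
In the other direction, fix $a\in(0,1)$. For large $n$ there are $c_ah^{-p}$ points, more than $2h$ apart, at which $v_n\ge1-a$. Hence
$$\mathbb P(\|v_nG_n\|\le z)\le\exp\big\{-c_ah^{-p}\,\mathbb P\big((1-a)|g_1|>z\big)\big\}.$$
These two bounds give
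$$\varepsilon_n\log\mathbb P(\varepsilon_n^{1/2}\|v_nG_n\|>u)\to H-u^2/2\quad\text{for }u>\sqrt{2H},$$
$$\varepsilon_n\log\mathbb P(\varepsilon_n^{1/2}\|v_nG_n\|\le u)\to-\infty\quad\text{for }u<\sqrt{2H}.$$
The first limit is continuous and strictly decreasing in $u$, so the LDP follows. ∎

**Proof of Theorem 3.** The use of Poissonization and local dependence follows the treatment of density estimators by Giné *et al.* (2003). Constants may depend on $\psi$. Note that $|\hat f_n|\le C$, since $0\le M\le1/b$.

a) *Mean and variance.* Consider situation (P). Cut the patches into $N\asymp h^{-p}$ cubes of side $1/\lfloor1/h\rfloor$. Let $\sigma_nh^pF_i$ be the contribution of the $i$th cube to $L_n$, and $\sigma_nh^pF_i^G$ its contribution to $\int\psi(x,f(x))s_n|G_n|$. By (13), the continuity of $\psi$ and $\sigma_n\to0$, we have uniformly in $i$
$$\|F_i\|_*\le C,\qquad\|F_i-F_i^G\|_{L^2}\le CB_n(1)+o(1).$$
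Join two cubes if they are at most $2h$ apart. This defines a dependency graph of bounded degree for each of the two families. So the means of $\sum F_i$ and $\sum F_i^G$ differ by at most $N(CB_n(1)+o(1))$, and so do their variances.

Clearly $\mathbb E\sum F_i^G\asymp N$. For standard normal variables with correlation $y$, the covariance of their absolute values is
$$(2/\pi)\big(\sqrt{1-y^2}+y\arcsin y-1\big)\ge0.$$
By (14), this covariance is at least $c$ for $G_n(x),G_n(x')$ when $|x-x'|\le ch$. Hence $\operatorname{Var}\sum F_i^G\asymp N$. For small $c_0$, all the claims on $A_n$ and $V_n$ follow.

b) *Limit theorems in situation (P).* Choose integers $R_n\to\infty$ with $R_n^{6p}=o(\varepsilon_nN)$. Group the cubes of each patch into cubic tiles of $R_n^p$ cubes. Discard the incomplete tiles, and every cube within $2h$ of another tile.

Only $o(N)$ cubes are discarded. They split into a bounded number of families, each made of independent terms. Their centered sum therefore has variance $o(N)$. After division by $\sqrt N$ it is negligible, by (5) and $\varepsilon_nN\to\infty$.

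The centered sums over the remaining parts of the tiles are independent, and have norm $\|\cdot\|_*$ at most $CR_n^p$. Let $\Theta_n$ be their total, divided by $(\operatorname{Var}\sum F_i)^{1/2}$. For fixed real $y$, Taylor's formula gives
$$\varepsilon_n\log\mathbb E\exp(y\varepsilon_n^{-1/2}\Theta_n)=\frac{y^2}2+o(1)+O\big(R_n^{3p}(\varepsilon_nN)^{-1/2}\big)\to\frac{y^2}2.$$
This proves the central limit theorem if $\varepsilon_n=1$. If $\varepsilon_n\to0$, the Gärtner–Ellis theorem gives the LDP.

c) *Situations (E) and (M).* Apply Lemma 3 with $\theta=\varepsilon_n^{-1/2}(nk)^{-1/4}$, which tends to $0$. Since $\varepsilon_nn\theta^2\ge n^{a/2}$, its exceptional event can be ignored. As $\int|\kappa_r|\le C/k$ and $V_n\asymp\sqrt k/n$,
$$|L_n-L_n^P|/V_n\le Ck^{-1/2}\sum_rZ_r'.$$
The right side is negligible by (6), because $\varepsilon_nk\to\infty$ and
$$(\varepsilon_nk)^{1/2}\,\theta\log(1/\theta)\le(k/n)^{1/4}\log n\to0.\qquad∎$$

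**Proof of Theorem 4.** Put $\gamma=1+p/\beta$ and $\Omega_n=\varepsilon_nn\delta_n^\gamma$.

i) Let $u_n\to\infty$ with $u_n=o(\Omega_n)$ and $u_n^2\,\omega(\delta_n+\delta_n^{1/\beta})\to0$. Take for $k$ the least $p$th power of an integer above $n\delta_nu_n$, and define $h$ by $m=u_n^2/\varepsilon_n$. Then $\sigma_n\sim\varepsilon_n^{1/2}\delta_n$ and $h^\beta\le\delta_n(u_n/\Omega_n)^{\beta/p}$. Consequently,
$$\varepsilon_n^{1/2}B_n(1/\varepsilon_n)\le u_n^{-1/(3p)}+C(u_n/\Omega_n)^{\beta/p}+Cu_n^2\,\omega(\delta_n+\delta_n^{1/\beta})\to0.$$

ii) The argument is a moderate deviations analogue of the obstructions to locally uniform limit laws studied by Pfanzagl (2000). Suppose that $\Omega_n\le\Omega$ along a subsequence.

Let $0\le\varphi\le1$ be smooth and compactly supported, with $\varphi(0)=1$ and with Hölder constant at most $1$ in the sense of (H.1). For fixed $y>0$, put
$$f_0=1,\qquad f_1=1-y\delta_n\,\varphi\big((\cdot-x)/(y\delta_n)^{1/\beta}\big).$$
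Take $\lambda=1$ in (P), and the uniform density in (E). Both models are admissible for large $n$. The law $\mathbb P_1$ is $\mathbb P_0$ conditioned on having no point between the two graphs. This event has probability at least $\exp(-Cn(y\delta_n)^\gamma)$.

Let $Z^{(j)}=\varepsilon_n^{1/2}(\check f_n-f_j(x))/\check s_n$. When $\check s_n\le R\varepsilon_n^{1/2}\delta_n$, we have $Z^{(0)}\le Z^{(1)}-y/R$. Hence
$$\mathbb P_0(Z^{(0)}\le-1-y/R)\ge e^{-Cn(y\delta_n)^\gamma}\,\mathbb P_1\big(Z^{(1)}<-1,\ \check s_n\le R\varepsilon_n^{1/2}\delta_n\big).$$
The two LDPs give $(1+y/R)^2/2\le1/2+C\Omega y^\gamma$. Since $\gamma>1$, this is false for small $y$. ∎

### 5.2 Proofs of section 4

Constants may now depend on $f,\rho$ and $K$.

**Lemma 4.** *For large $m$ and small $h$, the weights (4) satisfy (H.3) and (H.4), after decreasing $b$ if necessary. On the sphere, if $m\to\infty$ and $h\to0$, then $m\kappa^2$ converges uniformly to a positive multiple of $J$.*

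**Proof.** On the sphere, $m^{-1}\sum_jK_j\phi_j\phi_j^\top$ is a Riemann sum. It is uniformly close to the positive definite matrix
$$J(x)^{-1}\int K(|u|)\phi(u)\phi(u)^\top du.$$
On $Q$, the integral is over $(Q-x)/h$, which contains an orthant of the unit ball. In both cases the inverse matrix is uniformly bounded.

With a locally smooth choice of bases, $K_r\phi_r$ is bounded and $C/h$-Lipschitz in $(x,x_r)$. This gives the bounds in (H.3). By construction $\sum_r\kappa_r\phi_r=\phi(0)$. Hence $\sum_r\kappa_r=1$, and Taylor's formula in tangent coordinates gives (H.4). Finally, $m\kappa^2$ is another Riemann sum, with the stated limit. ∎

**Proof of Theorem 5.** Part i) is Theorem 3 with $\psi(x,y)=J(x)y^{d-1}$.

For ii), Lemma 4 shows that $v_n$ is admissible in Theorem 2. Let $t\in[\log n,m]$ be the value used in the proof of the relevant part of that theorem. Put
$$\Delta=\sum_r\kappa_r(M_r+D_r-\bar f_{I_r}),\qquad D=\|\vartheta\Delta\|.$$
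By Lemmas 2 and 3, outside an event of probability $Ce^{-t}$, every cell error $|M_r+D_r-\bar f_{I_r}|$ is at most $Ctk/n=h^\beta n^{o(1)}$. Then $D\le Ct\sqrt m\,\sigma_n$. By (H.3), the Lipschitz constant of $\Delta$ is at most $h^{\beta-1}n^{o(1)}$.

Let $S^\circ$ be the star-shaped set with radial function $f+\Delta$. By (H.4), it is within $Ch^\beta$ of $\hat S_n^{\rm pol}$ in Hausdorff distance.

Consider a ball of radius $CD$ around $f(x)x$, with $C$ large. Since $\beta>1$, there is $a>0$ such that the following holds in this ball for large $n$. The set $S^{\rm pol}$ coincides with its tangent half-space, except within $n^{-a}D$ of the tangent plane. By the Lipschitz bound on $\Delta$, the same is true of $S^\circ$ and the translate of this half-space by $\Delta(x)x$. The two planes are at distance $\vartheta(x)|\Delta(x)|$.

A point of $S^\circ\triangle S^{\rm pol}$ with direction $x$ lies on the segment between $f(x)x$ and $(f(x)+\Delta(x))x$. Its distance to the other set is therefore at most $\vartheta(x)|\Delta(x)|+n^{-a}D$. For the outer endpoint of the segment, this distance is at least $\vartheta(x)|\Delta(x)|-n^{-a}D$. Maximizing over $x$ gives $|d_H(S^\circ,S^{\rm pol})-D|\le n^{-a}D$. Hence
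$$\big|d_H(\hat S_n^{\rm pol},S^{\rm pol})/\varsigma_n-\|v_nT_n^*\|\big|\le C\big(h^\beta/\sigma_n+n^{-a}t\sqrt m\big)\le CB_n(t).$$
This error has the same order as the one in Theorem 1, so the proof of Theorem 2 applies. ∎

**Proof of Corollary 2.** The hypotheses of Theorem 2 i) and Theorem 3 hold, and $B_n(1)\to0$. Since $K$ is even,
$$\kappa_r(x)=(\pi/m)K((x_r-x)/h)+O(m^{-2}),\qquad s_n\sim\frac{\tau\|K\|_2\,\sigma_n}{\sqrt\pi\,\rho_0f}.$$
Realize the $g_r$ as normalized integrals over the arcs $I_r$ of a white noise $d\mathcal B$ on the circle, and set
$$\tilde G_n(x)=\frac1{\sqrt h\,\|K\|_2}\int K\Big(\frac{u-x}h\Big)\,d\mathcal B(u).$$
Then $G_n(x)-\tilde G_n(x)$ has standard deviation $O(1/m)$, uniformly in $x$. The net argument gives $\|G_n-\tilde G_n\|=O_P(\sqrt{\log n}/m)$.

On $[0,2\pi/h-2]$, the process $\tilde G_n(h\,\cdot)$ has the law of $W$. Its supremum over the remaining arc is $O_P(1)$. The covariance of $W$ has compact support and second derivative $-\|K'\|_2^2/\|K\|_2^2$ at zero. For such a process, Bickel and Rosenblatt (1973, Appendix) show that, as $T\to\infty$,
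$$\mathbb P\Big(\max_{[0,T]}|W|\le u_T\Big)\to e^{-y}\quad\text{whenever}\quad\frac{T\|K'\|_2}{\pi\|K\|_2}\,e^{-u_T^2/2}\to y.$$
Take $T=2\pi/h-2$ and $u_T=\gamma_n+z/\gamma_n$. Theorem 2 i) then gives the Gumbel limit. The equivalents of $A_n$ and $V_n^2$ follow from the last statement of Theorem 3, by dominated convergence. ∎
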